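\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\prf}{\noindent{\bf Proof:} }
\newcommand{\prfof}[1]{\noindent{\bf Proof of #1:} }
\newcommand{\eprf}{\ \vrule height7pt width4pt depth1pt\vspace{0.1in}}
\newcommand{\cf}{\mathrel{\Box\!\!\rightarrow}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cdiv}{C^{\mathrm{div}}}
\newcommand{\Cchr}{C^{\mathrm{chr}}}

\begin{document}

\title{From Recursive Causal Models to Closeness Orderings:\\
The Only Stable, Modular, and Neutral Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern (2013) showed that each recursive causal model can be simulated
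by an ordering of possible worlds, but his construction leaves open how
to evaluate disjunctive antecedents. This freedom is shown to disappear
when the translation is required to be coherent across models. On the
class of finite recursive models, with non-nested counterfactuals,
exactly one rule for ordering assignments agrees with interventions and
is \emph{stable} (unaffected by new variables that preserve the old
equations and causal graph), \emph{modular} (independent of the equation
for a variable that the antecedent fixes), and \emph{neutral}
(independent of names). It takes one world to be closer than another if
it obeys the equations wherever the two first diverge. If the ordering is
replaced by the basic axioms of conditional logic, there is a weakest and
a strongest such semantics, and both are identified. No stable
translation that agrees with interventions can use the total orderings of
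Lewis or Stalnaker. Finally, a finite model with feedback keeps a
closest-world semantics under all insertions of feedback-free relays
exactly when it is recursive in an adaptive sense.
\end{abstract}

\section{Introduction}

The two standard accounts of counterfactuals have complementary gaps.
Stalnaker (1968) and Lewis (1973) can evaluate any antecedent, provided
that someone tells them which worlds are closest. Pearl (2000) needs only
structural equations, but can evaluate only an antecedent that sets some
variables to definite values. It is natural to hope that the equations
supply the closeness ordering, and that the ordering then handles the
remaining antecedents.

Halpern (2013), examining a claim of Galles and Pearl (1998), took the
first step. He showed that for every recursive (i.e., acyclic) causal
model there is a total ordering of worlds that gives the right answer for
every intervention. As he notes, the equations do not determine that
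ordering. His result therefore does not tell us whether a candidate would
have won had he picked another running mate \emph{or} spent his money
better. The gap remains. Briggs (2012), Pearl (2017), Rosella and
Sprenger (2024), and Halpern and Pass (2025) give four different
treatments of disjunctive antecedents, and the last of these papers calls
its own treatment somewhat ad hoc.

Halpern's paper also contains the means of closing the gap. He showed
that the axiom for disjunctive antecedents has consequences for formulas
with no such antecedents. I use that axiom to carry information between
models. A causal model leaves out most of the mechanism behind its
arrows. If we put some of it back, without changing the old arrows or the
effect of any intervention on the old variables, then counterfactuals
about the old variables should keep their truth values. Call this
\emph{stability}. In the larger model, interventions and the axioms
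together settle some disjunctive counterfactuals that they did not settle
before. Stability passes these verdicts back to the smaller model.

I determine exactly what follows, for finite models and non-nested
counterfactuals. Say that $v$ is closer than $w$ in the
\emph{first-divergence ordering} if $v$ obeys the equation for each
causally earliest variable on which $v$ and $w$ differ. Consider any
semantics that is defined on all recursive models, agrees with
interventions, satisfies the basic axioms of conditional logic, and is
stable. Then the following hold.
\begin{itemize}
\item It accepts every counterfactual that the first-divergence ordering
accepts. That ordering itself meets the requirements, so nothing more is
forced.
\item Suppose that it also ignores names, and ignores the equation for a
variable that the antecedent fixes. If it comes from an ordering of
assignments, then it \emph{is} the first-divergence semantics. In
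general, it lies between that semantics and a second one, obtained by
exchanging two quantifiers (Theorem~\ref{thm:main} and
Corollary~\ref{cor:unique}).
\item It violates rational monotonicity, which is valid for both Lewis's
and Stalnaker's total orderings (Theorem~\ref{thm:total}). Thus each
recursive model has a suitable total ordering, but these orderings cannot
be chosen stably. Choosing them at random does not help.
\end{itemize}
The same method bears on Halpern's suggestion that the nonrecursive
models arising in practice may fit Lewis's framework. I show that the fit
survives all insertions of feedback-free relays exactly when, after every
intervention, some remaining variable has a constant equation
(Theorem~\ref{thm:relay}).

I do not claim that the first-divergence ordering is a new idea. It is a
causal version of the preference for late divergence in Lewis (1979) and
of Shoham's (1988) chronological minimization. Orderings of this
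lexicographic form are studied for preferences by Andr\'eka, Ryan, and
Schobbens (2002) and Wilson (2004). The closest earlier work is that of
Marti and Pinosio (2014), who construct similarity orderings from causal
equations; see also Kaufmann (2013) and Huber (2013). Zhang (2013) and
Fang and Zhang (2023) study which individual models conform to Lewis's
logic. Invariance under added variables was studied by Halpern (2016) for
actual causation. What is new here is that such invariance
\emph{determines} closeness. None of the postulates below mentions a
preference for late violations of the equations.

Section~\ref{sec:review} reviews the two frameworks.
Section~\ref{sec:main} gives the postulates and the results, and
Section~\ref{sec:discussion} discusses them. The construction behind the
uniqueness theorem is in the appendix.

\section{Causal models and closest worlds: a review}\label{sec:review}

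\subsection{Causal models}

A counterfactual is evaluated in a fixed context, that is, a setting of
the exogenous variables. I therefore substitute the context into the
equations, and take a \emph{model} to be a tuple $T=(\V,\R,G,\F)$. Here
$\V$ is a finite set of variables, each $X\in\V$ has a finite range
$\R(X)$ with at least two elements, and $G$ is a directed graph on $\V$
without self-loops. A \emph{world} $v$ assigns a value $v_X\in\R(X)$ to
each $X$. For each $X$, $\F$ gives a function $F_X$ from worlds to
$\R(X)$ that depends only on the parents of $X$ in $G$.\footnote{As
usual, $G$ records the dependencies present in \emph{some} context, so
$F_X$ need not depend on every parent in the context at hand. Every tuple
of this kind comes from a causal model in Halpern's sense. Add a second
context in which $X$ has one value if all its parents have designated
values, and another value otherwise.}

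The model is \emph{recursive} if $G$ is acyclic. In that case, a
\emph{chronology} of $T$ is a listing of $\V$ in which parents precede
their children. Ancestors and descendants are always proper.

Say that $X$ is \emph{lawful} in $v$ if $v_X=F_X(v)$. A \emph{face} is
the set of worlds that satisfy a (possibly empty) conjunction
$\vec X=\vec x$ with distinct variables; the variables outside $\vec X$
are \emph{free} in it. A \emph{solution} of a face is a world in it where
all the free variables are lawful. The causal formula
$[\vec X=\vec x]\psi$ says that $\psi$ is true in every solution of the
face. In a recursive model, each face has exactly one solution. The
solution of the face in which all variables are free is the \emph{actual}
world.

If $X$ is not lawful in $v$, then to \emph{repair} $X$ is to change its
value to $F_X(v)$, leaving all the other values alone. Repairs correspond
to the improving flips of Boutilier et al.\ (2004). In a recursive model,
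we can get from any world in a face to its solution by going through the
free variables in chronological order, repairing them as needed.

\subsection{Closest worlds}

A \emph{counterfactual} is a formula $\varphi\cf\psi$, where $\varphi$
and $\psi$ are Boolean combinations of events $X=x$. Since there is no
nesting, only closeness to the actual world matters. So a
\emph{counterfactual structure} can be taken to be a finite set of
points, each with a truth assignment, together with a strict partial
order that has a least element. The counterfactual $\varphi\cf\psi$ holds
if $\psi$ is true at all the minimal points satisfying $\varphi$. The
counterfactuals that hold satisfy the following conditions (Burgess 1981;
Kraus, Lehmann, and Magidor 1990), which I number as Halpern does.
\begin{itemize}
\item[A1.] $\varphi\cf\varphi$.
\item[A2.] If $\varphi\cf\psi_1$ and $\varphi\cf\psi_2$, then
$\varphi\cf(\psi_1\land\psi_2)$.
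\item[A3.] If $\varphi_1\cf\varphi_2$ and $\varphi_1\cf\psi$, then
$(\varphi_1\land\varphi_2)\cf\psi$.
\item[A4.] If $\varphi_1\cf\psi$ and $\varphi_2\cf\psi$, then
$(\varphi_1\lor\varphi_2)\cf\psi$.
\item[RA1.] An antecedent may be replaced by one true in the same worlds.
\item[RA2.] A consequent may be replaced by one true in at least the same
worlds.
\end{itemize}
Lewis (1973) requires closeness to be a total preorder, and Stalnaker
also forbids ties. Either requirement validates \emph{rational
monotonicity}:
\begin{itemize}
\item[RM.] If $\varphi\cf\psi$ holds and $\varphi\cf\neg\chi$ does not,
then $(\varphi\land\chi)\cf\psi$ holds.
\end{itemize}

\section{Deriving closeness from the equations}\label{sec:main}

\subsection{The postulates}

Let $T=(\V,\R,G,\F)$ and $T'=(\V',\R',G',\F')$ be models with
$\V\subseteq\V'$ and the same ranges on $\V$. Suppose that there is no
cycle among the new variables. Each world $v$ of $T$ then has a unique
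extension $\hat v$, its \emph{lift}, in which all the new variables are
lawful. Say that $G'$ \emph{projects to} $G$ if, for $X,Y\in\V$, the edge
$X\to Y$ is in $G$ exactly when $G'$ has a directed path of positive
length from $X$ to $Y$ with no interior vertex in $\V$. Call $T'$ a
\emph{refinement} of $T$ if $G'$ projects to $G$ and
\[
F'_X(\hat v)=F_X(v)\qquad\mbox{for all $X\in\V$ and all worlds $v$ of $T$.}
\]
Under any intervention on $\V$, the solutions in $T'$ are then just the
lifts of the solutions in $T$. So a refinement is essentially a
conservative extension in the sense of Halpern (2016) that also respects
the graph.

A \emph{semantics} specifies, for every recursive model, which
counterfactuals hold in it. I consider five postulates.
\begin{itemize}
\item[P1.] (Logic) In each model, the counterfactuals that hold satisfy
A1--A4, RA1, and RA2.
\item[P2.] (Agreement) $(\vec X=\vec x)\cf\psi$ holds iff
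$[\vec X=\vec x]\psi$ does.
\item[P3.] (Stability) If $T'$ refines $T$, then they agree on all
counterfactuals in the language of $T$.
\item[P4.] (Modularity) If $T$ and $T'$ have the same graph and differ
only in the equation for $X$, then they agree on all counterfactuals
whose antecedent implies $X=x$ for some value $x$.
\item[P5.] (Neutrality) Renaming variables and values, in both the model
and the counterfactual, does not affect whether the counterfactual holds.
\end{itemize}
Interventions already satisfy P3--P5. These postulates ask only that the
same be true of the other antecedents.

Assume P1, and let $A$ be the set of worlds satisfying $\varphi$. By A1,
A2, and RA2, there is a set $C_T(A)\subseteq A$ such that
$\varphi\cf\psi$ holds in $T$ iff $\psi$ is true throughout $C_T(A)$. By
RA1, this set depends only on $A$. Every set of worlds is defined by a
formula, so I identify the semantics with the family $C$ of functions
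$C_T$, and sometimes omit the subscript. I do not assume that $C_T$ comes
from an ordering of the worlds. It may, for example, come from a
structure in which several points have the same assignment.

\begin{lemma}\label{lem:basic}
Suppose that P1 and P2 hold in a model $T$, recursive or not.
\begin{itemize}
\item[(a)] If $A\subseteq B$, then $C(B)\cap A\subseteq C(A)$.
\item[(b)] If $C(B)\subseteq A\subseteq B$, then $C(A)=C(B)$.
\item[(c)] If $A\ne\emptyset$, then $C(A)\ne\emptyset$.
\item[(d)] If a nonempty sequence of repairs leads from $w$ to $v$, then
$v\ne w$, and $w\notin C(A)$ whenever $v\in A$.
\end{itemize}
\end{lemma}

\prf By A4 and RA2, $C(B)\subseteq C(A)\cup C(B-A)$, which gives (a). In
(b), A3 gives $C(A)\subseteq C(B)$, and (a) gives the other inclusion. If
$v\in A$ and $C(A)=\emptyset$, then $C(\{v\})=\emptyset$ by (b), contrary
to P2. This proves (c).

For (d), first suppose that repairing $X$ takes $s$ to $s'$. Then $s'$ is
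the only solution of the face through $s$ in which only $X$ is free. By
P2 and (b), $C(\{s,s'\})=\{s'\}$. So by (a), $s\notin C(B)$ whenever
$s'\in B$. Now let $B$ consist of the worlds in the sequence from $w$ to
$v$. No world with a successor in the sequence is in $C(B)$. By (c),
$v\ne w$ and $C(B)=\{v\}$. Hence $C(\{v,w\})=\{v\}$ by (b), and (a)
completes the proof.\eprf

\begin{lemma}\label{lem:lift}
If $C$ satisfies P1--P3 and $T'$ is a recursive refinement of $T$, then
\[
C_{T'}(\{\hat v:v\in A\})=\{\hat v:v\in C_T(A)\}.
\]
\end{lemma}

\prf Let $B$ consist of the worlds of $T'$ whose restriction to $\V$ is
in $A$. A world in $B$ that is not a lift can be taken to a lift in $B$
by repairing new variables. By parts (d) and (b) of
Lemma~\ref{lem:basic}, $C_{T'}(B)=C_{T'}(\{\hat v:v\in A\})$. By P3, the
restrictions to $\V$ of the worlds in $C_{T'}(B)$ are exactly the worlds
in $C_T(A)$.\eprf

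\subsection{Two semantics, and the main theorem}

Fix a recursive model. A \emph{first divergence} of two worlds is a
variable on which they differ, although they agree on all its ancestors.
Its equation prescribes the same value in both worlds, so it is lawful in
at most one of them. The \emph{first-divergence ordering} is defined by
\[
v\prec w \quad\mbox{iff}\quad v\ne w \mbox{ and every first divergence of
$v$ and $w$ is lawful in $v$.}
\]
Given a chronology $L$, write $v<_L w$ if $v\ne w$ and the first variable
in $L$ on which they differ is lawful in $v$. That variable is a first
divergence. Conversely, each first divergence $X$ plays this role for
some $L$: begin with the ancestors of $X$, followed by $X$. Hence
\begin{equation}\label{eq:inter}
v\prec w \quad\mbox{iff}\quad v<_L w \mbox{ for every chronology $L$.}
\end{equation}
Each $<_L$ is transitive. To see this, suppose that $u<_L v$ and
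$v<_L w$, with first differences at $X$ and $Y$, respectively. Then
$X\ne Y$, since $Y$ is lawful in $v$ and $X$ is not. The earlier of $X$
and $Y$ is the first variable on which $u$ and $w$ differ, and it is
lawful in $u$. Thus $<_L$ and $\prec$ are strict partial orders. Define
\begin{align*}
\Cdiv_T(A)&=\{w\in A:\mbox{for all $v\in A$ there is an $L$ such that
$v\not<_L w$}\},\\
\Cchr_T(A)&=\{w\in A:\mbox{there is an $L$ such that, for all $v\in A$,
$v\not<_L w$}\}.
\end{align*}
By (\ref{eq:inter}), the \emph{first-divergence semantics} $\Cdiv$
selects the $\prec$-minimal worlds. The \emph{chronological semantics}
$\Cchr$ accepts a counterfactual if every ordering $<_L$ does.

The two agree on sets with at most two worlds, but not in general. Take
two variables with range $\{0,1,2\}$, no edges, and the constant equation
$0$ for both. If $A=\{(1,1),(0,2),(2,0)\}$, then $(1,1)$ is in $\Cdiv(A)$
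but not in $\Cchr(A)$.

\begin{theorem}\label{thm:main}
\mbox{}
\begin{itemize}
\item[(a)] Both $\Cdiv$ and $\Cchr$ satisfy P1--P5.
\item[(b)] If $C$ satisfies P1--P3, then $C_T(A)\subseteq\Cdiv_T(A)$ for
all recursive $T$ and all $A$.
\item[(c)] If $C$ satisfies P1--P5, then $\Cchr_T(A)\subseteq C_T(A)$ for
all recursive $T$ and all $A$.
\end{itemize}
\end{theorem}

So among the semantics that satisfy P1--P5, $\Cdiv$ accepts the fewest
counterfactuals and $\Cchr$ accepts the most.

\begin{corollary}\label{cor:unique}
There is exactly one way of assigning to each recursive model a strict
partial order on its worlds so that the resulting semantics satisfies
P2--P5, namely, the first-divergence ordering.
\end{corollary}

\prf P1 holds automatically for such a semantics $C$. If $v\ne w$, then
$v$ is closer than $w$ iff $w\notin C(\{v,w\})$. On sets with two worlds,
the bounds in Theorem~\ref{thm:main} coincide.\eprf

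\prfof{Theorem~\ref{thm:main}(a)} P1 holds for the semantics given by any
strict partial order, and is preserved when we intersect sets of
counterfactuals. So it holds for both $\Cdiv$ and $\Cchr$. If $s$ is the
solution of a face and $v$ is another world in it, then $s$ and $v$
differ only on variables lawful in $s$. Thus $s<_L v$ for all $L$, which
gives P2. If $v$ and $w$ agree on $X$, then $F_X$ plays no role in
deciding whether $v<_L w$. This gives P4, and P5 is immediate.

For P3, let $T'$ be a recursive refinement of $T$. I use three facts.
\begin{itemize}
\item The restrictions to $\V$ of the chronologies of $T'$ are exactly
the chronologies of $T$. Indeed, $G$ and $G'$ have the same ancestor
relation on $\V$, so each restriction is a chronology. Conversely, given
a chronology $L$ of $T$, add to $G'$ an edge from each variable in $\V$
to its successor in $L$. Every path between variables of $\V$ still goes
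forward in $L$. So the graph remains acyclic, and $L$ extends to a
chronology of $T'$.
\item If $w'$ extends $w$ and $w'\ne\hat w$, then $\hat w<_{L'}w'$ for
every $L'$. For the two differ only on new variables, and these are
lawful in $\hat w$.
\item If $L$ is the restriction of $L'$, then $\hat v<_{L'}\hat w$ iff
$v<_L w$. New variables are lawful in both lifts, so the first difference
cannot be at a new variable. And an old variable is lawful in $\hat v$
iff it is lawful in $v$.
\end{itemize}
By the last two facts and transitivity, the $<_{L'}$-minimal worlds among
those extending members of $A$ are the lifts of the $<_L$-minimal members
of $A$. By the first fact and (\ref{eq:inter}), the same is true for
$\prec$. P3 follows for both semantics.\eprf

\subsection{What stability forces}

The idea behind part (b) is simple. Suppose that $X$ reaches its child
$Y$ both directly and through a copy of $X$. Just after $X$ is repaired,
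the copy is out of date. The original model says nothing about how $Y$
responds to this disagreement, so a refinement can use it to move $Y$ to
any value at all. Removing a violation at $X$ can thus pay for arbitrary
violations downstream.

\medskip
\prfof{Theorem~\ref{thm:main}(b)} Suppose that $v\prec w$ in $T$. I
construct a recursive refinement $T'$ in which repairs lead from $\hat w$
to $\hat v$. By Lemmas~\ref{lem:basic}(d) and~\ref{lem:lift}, it then
follows that $w\notin C_T(\{v,w\})$. By Lemma~\ref{lem:basic}(a),
$w\notin C_T(A)$ whenever $v\in A$, as required.

Fix a chronology $L$ and, for each $Y\in\V$, a value $\bar v_Y\ne v_Y$.
For each $X\in\V$, add two copies $X^1$ and $X^2$, with the equations
$X^1=X$ and $X^2=X$. Each copy has $X$ as its parent and the old children
of $X$ as its children. Call $X$ \emph{stale} in a world if $X^2\ne X$.
If no parent of $Y$ in $\V$ is stale, then $Y$ follows its old equation.
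Otherwise, let $X$ be its first stale parent in $L$, and let the equation
prescribe
\[
Y=\begin{cases}\bar v_Y&\mbox{if $X^1\ne X$,}\\
v_Y&\mbox{if $X^1=X$.}\end{cases}
\]
The new graph is acyclic and projects to $G$, and no variable is stale in
a lift. So $T'$ refines $T$.

Let $D$ consist of the first divergences of $v$ and $w$ and their
descendants in $G$. Then $v$ and $w$ agree outside $D$, and the parents
of a first divergence lie outside $D$. Call $X$ \emph{ready} if it has
value $v_X$ and neither of its copies does. Starting at $\hat w$, repair
each first divergence. Since it is lawful in $v$, it becomes ready.

Now give each $X\in D$ a turn, in the order $L$. I maintain the invariant
that, when the turn of $X$ begins, $X$ is ready and no earlier variable
is stale. In particular, $X$ is the first stale parent of each of its old
children. The turn has four steps, in which unneeded repairs are skipped.
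\begin{enumerate}
\item Repair each old child $Y$ of $X$, so that it has value $\bar v_Y$.
Then repair both copies of $Y$.
\item Repair $X^1$.
\item Repair each old child $Y$ of $X$. It now has value $v_Y$, and is
ready.
\item Repair $X^2$.
\end{enumerate}
After this, $X$ and its copies have value $v_X$, and they are never
changed again. Variables outside $D$, and their copies, are never changed
at all. A member of $D$ that is not a first divergence has a parent in
$D$, and is ready from the turn of its last such parent until its own
turn. A first divergence is ready from the start until its own turn. So
the invariant is maintained, and the process ends at $\hat v$.\eprf

\subsection{Uniqueness}

For part (c), we must show that certain worlds can never be ruled out. I
do this by placing many overlapping instances of the given model in one
large model. If the world in question were ruled out in each instance, then
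some consistent antecedent would have no closest world.

An \emph{embedding} $\iota$ of $T$ in $T^*$ consists of an injection
$X\mapsto\iota X$ from the variables of $T$ to those of $T^*$, bijections
$\iota_X$ from the range of $X$ to that of $\iota X$, and fixed values
for the remaining variables of $T^*$. It maps each world $v$ of $T$ to a
world $\iota(v)$ of $T^*$ in the obvious way. I require that
\begin{itemize}
\item[E1.] $F^*_{\iota X}(\iota(v))=\iota_X(F_X(v))$ for all $X$ and $v$;
\item[E2.] $G^*$ projects to the image of $G$, and contains each edge of
that image.
\end{itemize}

\begin{lemma}\label{lem:embed}
If $C$ satisfies P1--P5 and $\iota$ embeds $T$ in a recursive model
$T^*$, then $C_{T^*}(\iota(A))=\iota(C_T(A))$.
\end{lemma}

\prf By P5, we may assume that $\iota$ does not rename anything. Keeping
the graph, replace the equation for each fixed variable by the constant
at which it is fixed. By P4, applied to one variable at a time, this does
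not change $C_{T^*}(\iota(A))$. By E1 and E2, the resulting model refines
$T$, with $\hat v=\iota(v)$. Now apply Lemma~\ref{lem:lift}.\eprf

The next lemma is purely combinatorial, and is proved in the appendix.

\begin{lemma}\label{lem:key}
Let $T$ be a recursive model, $w$ a world, and $L$ a chronology. There
are a recursive model $T^*$ and a finite nonempty family $I$ of
embeddings of $T$ in $T^*$ with the following property. If $\iota\in I$,
$v\ne w$, and $v\not<_L w$, then $\kappa(w)\prec\iota(v)$ for some
$\kappa\in I$.
\end{lemma}

\prfof{Theorem~\ref{thm:main}(c)} Suppose that $w\in\Cchr_T(A)$, and
choose $L$ such that $v\not<_L w$ for all $v\in A$. Take $T^*$ and $I$
from Lemma~\ref{lem:key}, and let $B=\bigcup_{\iota\in I}\iota(A)$. By
Lemma~\ref{lem:basic}(c), $C_{T^*}(B)$ contains some world $\iota(v)$
with $v\in A$. If $v\ne w$, then $B$ contains a world
$\kappa(w)\prec\iota(v)$, contradicting Theorem~\ref{thm:main}(b). So
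$\iota(w)\in C_{T^*}(B)$. By Lemma~\ref{lem:basic}(a),
$\iota(w)\in C_{T^*}(\iota(A))$, and by Lemma~\ref{lem:embed},
$w\in C_T(A)$.\eprf

For the most familiar disjunctive antecedents, the postulates settle
everything, whether or not the semantics comes from an ordering.

\begin{corollary}\label{cor:disj}
All semantics that satisfy P1--P5 agree on counterfactuals whose
antecedent has the form $(\vec X=\vec x)\lor(\vec Y=\vec y)$. Moreover,
if the events $X_1=x_1,\ldots,X_m=x_m$ are all false in the actual world,
then each such semantics accepts
$(X_1=x_1\lor\cdots\lor X_m=x_m)\cf\psi$ iff $[X_i=x_i]\psi$ holds for
every $i$ such that no $X_j$ is a descendant of $X_i$.
\end{corollary}

\prf If $A$ is a union of faces with solutions $s_1,\ldots,s_m$, then
$C(A)=C(\{s_1,\ldots,s_m\})$, by parts (d) and (b) of
Lemma~\ref{lem:basic}. For $m=2$, the bounds in Theorem~\ref{thm:main}
coincide. In the second claim, $s_i$ differs from the actual world at
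$X_i$, and otherwise only at descendants of $X_i$. If $X_j$ is a
descendant of $X_i$, then $s_j\prec s_i$, so $s_i\notin C(A)$. If there
is no such $j$, choose $L$ so that $X_i$ is followed only by its
descendants. Each $s_j\ne s_i$ then first differs from $s_i$ at $X_j$,
which is not lawful in $s_j$. So $s_i\in C(A)$ by
Theorem~\ref{thm:main}(c).\eprf

Return to the candidate. If neither the choice of running mate nor the
spending influences the other, then the counterfactual holds iff each
change, made alone, would have brought victory. If the choice of running
mate influences the spending, then it holds iff better spending would
have brought victory. More generally, the first step of the proof shows
that $\Cdiv$ can be evaluated on a disjunction of $m$ interventions by
solving the equations $m$ times and comparing the solutions in pairs.

\subsection{Total orderings}

Halpern's construction uses a total ordering. The next result shows that
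it is unstable no matter how that ordering is chosen. Neither modularity
nor neutrality is needed.

\begin{theorem}\label{thm:total}
\mbox{}
\begin{itemize}
\item[(a)] No semantics satisfying P1--P3 satisfies RM in every recursive
model.
\item[(b)] Suppose that each recursive model is given a probability
distribution on the strict total orders of its worlds that satisfy P2.
For each $n\ge2$, some counterfactual has probability at least $1/2$ in a
model and at most $1/n$ in a recursive refinement of it.
\end{itemize}
\end{theorem}

\prf Take $n$ disjoint pairs of binary variables. Let $S_i$ be the model
on the $i$th pair with no edges and with both equations constantly $0$.
Call its variables $X_i$ and $Y_i$; which is which is decided below. Let
$T_n$ have all these variables, new variables $H_1,\ldots,H_n$, the
equations
\[
X_i=0,\qquad H_i=X_i,\qquad
Y_j=1\mbox{ iff $X_i\ne H_i$ for some $i\ne j$,}
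\]
and just the edges that these equations require. There is no directed
path between $X_i$ and $Y_i$, and $T_n$ refines each $S_i$. Let $a_i$ be
the world where only $X_i$ and $H_i$ are $1$, and let $b_i$ be the world
where only $Y_i$ is $1$. These are the solutions for $X_i=1$ and for
$Y_i=1$, and they are the lifts of the worlds $(1,0)$ and $(0,1)$ of
$S_i$. If $j\ne i$, then repairing $X_i$, $Y_j$, and $H_i$, in that
order, takes $a_i$ to $b_j$.

For (a), let $n=2$. By Lemmas~\ref{lem:basic}(c) and~\ref{lem:lift}, we
can label the pairs so that $a_i\in C(\{a_i,b_i\})$ for $i=1,2$. Let
$B=\{a_1,b_1,a_2,b_2\}$. By Lemma~\ref{lem:basic}(d), neither $a_i$ is in
$C(B)$, so some $b_i$ is. But then RM gives
$C(\{a_i,b_i\})\subseteq C(B)$, a contradiction.

For (b), let $\theta_i$ be $(X_i=1\lor Y_i=1)\cf(Y_i=0)$. In $S_i$, each
order accepts exactly one of $\theta_i$ and its mirror image. Label the
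pair so that $\theta_i$ has probability at least $1/2$. In $T_n$, an
order accepts $\theta_i$ iff it puts $a_i$ before $b_i$, and it must put
$b_j$ before $a_i$ for $j\ne i$. If it accepted both $\theta_i$ and
$\theta_j$, it would contain the cycle $a_i,b_i,a_j,b_j,a_i$. So the
$\theta_i$ are mutually exclusive in $T_n$, and one has probability at
most $1/n$.\footnote{A similar obstruction prevents a consistent random
choice of linear extensions of finite partial orders; see Kechris and
Soki\'c (2012). Lemma~\ref{lem:key} is likewise analogous to the ordering
property of finite partial orders (Paoli, Trotter, and Walker 1985). I
use neither result.}\eprf

On the other hand, once partial orders are allowed, causal models impose
no further laws that are closed under substitution. This is a sense in
which the Galles--Pearl claim is right even for disjunctive antecedents.

\begin{proposition}
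A Boolean combination of non-nested counterfactuals over propositional
letters is valid in all counterfactual structures iff all its
substitution instances hold under $\Cdiv$ in all recursive models.
\end{proposition}

\prf The worlds of a recursive model, ordered by $\prec$, form a
counterfactual structure. This gives one direction. For the other, take a
structure with least point $o$. Form a model with one binary variable for
each point, no edges, and all equations constantly $0$. Its worlds can be
viewed as sets of points, and $\prec$ is strict inclusion. For a point
$t$, let $D_t$ consist of the points other than $o$ that are equal to or
closer than $t$. Then $s$ is closer than $t$ iff $D_s\subsetneq D_t$. Let
$f(D_t)=t$, and let $f$ map all other worlds to $o$. Replace each letter
$p$ by a formula true at a world $v$ iff $p$ is true at $f(v)$.

An antecedent true at $o$ now has $D_o=\emptyset$ as its only closest
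world. An antecedent false at $o$ is now true at exactly the worlds $D_t$
for which it was true at $t$. In both cases $f$ maps the closest worlds
onto the closest points, so every counterfactual keeps its truth
value.\eprf

\subsection{Nonrecursive models}

Say that a model, recursive or not, \emph{has a closest-world semantics}
if some set of counterfactuals satisfies P1 and P2 in it. If arbitrary
refinements are allowed, every cycle destroys this property for an
uninteresting reason. We can add a switch, normally off, that makes the
variables on the cycle pass a bit around with one negation. Setting the
switch then leaves no solution, contrary to Lemma~\ref{lem:basic}(c). So
I consider only refinements that leave the old equations intact.

A \emph{relay} for $X$ is an acyclic system of new variables whose only
outside parent is $X$. It has an output $X'$, with the same range as $X$,
that equals $X$ whenever all its variables are lawful. A \emph{relay
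extension} of $T$ attaches a relay to each variable $X$, and has the old
equations read $X'$ in place of $X$.

Call $T$ \emph{adaptively recursive} if every face that has a free
variable has a free variable $X$ such that $F_X$ is constant on that
face. Thus the variables can always be solved one at a time, although the
order may depend on the values found along the way. Conditions of this
kind go back to Witsenhausen (1971). The next theorem is similar in
spirit to the characterization of delay-independent cyclic circuits by
Mendler, Shiple, and Berry (2012).

\begin{theorem}\label{thm:relay}
Every relay extension of $T$ has a closest-world semantics iff $T$ is
adaptively recursive. In that case, each relay extension has one given by
a strict total order.
\end{theorem}

\prf Suppose that $T$ is adaptively recursive. I first show that so is
each relay extension. Take a face of the extension with a free variable.
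Let the \emph{block} of $X\in\V$ consist of $X$ followed by its relay in
chronological order, and let $U$ be the set of $X$ whose block contains a
free variable. Consider the face of $T$ that fixes each $Y\notin U$ at
the value at which $Y'$ is fixed. Some $X\in U$ has $F_X$ constant there.
The first free variable in the block of $X$ has a constant equation on
the given face, since either it is $X$ or all its parents are fixed.

Next, in any adaptively recursive model, each face can be totally ordered
so that the least world of each subface is its unique solution. This is
proved by induction on the number of free variables, the case of none
being trivial. Choose a free $X$ whose equation has the constant value
$x$ on the face. Order each slice $X=x'$ inductively, and list the slices
one after another, beginning with $X=x$. A subface that fixes $X$ lies in
one slice. Any other subface has the same solutions, and the same least
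world, as its intersection with the first slice.

Now suppose that $T$ is not adaptively recursive. There is then a face,
with a nonempty set $U$ of free variables, on which no $F_X$ with
$X\in U$ is constant. Let $n=|U|$. For $X\notin U$, use the relay $X'=X$,
and leave both $X$ and $X'$ at the value specified by the face. For
$X\in U$ with range $\{x_0,\ldots,x_{r-1}\}$, the relay has copies
$X^1,\ldots,X^{nr+1}$ of $X$. If the copies agree, the output $X'$ is
their common value. Otherwise it is $x_{k\bmod r}$, where $k$ is the
number of copies equal to $X^1$.

Call this relay \emph{charged} if the copies agree with one another but
not with $X$. If we then repair $X^1,\ldots,X^{nr}$ in turn, the value
prescribed for $X'$ runs through $\R(X)$ a total of $n$ times. By
repairing $X'$ at suitable moments, we can therefore meet $n$ successive
requests for arbitrary values of $X'$.

Start in a world where all the relays for $U$ are charged, and give the
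members of $U$ turns in a fixed cyclic order. On the turn of $X$, first
repair its remaining copies. Since $F_X$ is not constant on the face,
there are values for $U-\{X\}$ at which $F_X$ differs from the current
value of $X$. Request these values from the other relays, and then repair
$X$. The relay of $X$ is charged again. Each relay receives at most $n-1$
requests before it is next charged, so the process never stops. There are
only finitely many worlds, so some nonempty sequence of repairs returns
to its starting point. By Lemma~\ref{lem:basic}(d), the extension has no
closest-world semantics.\eprf

For example, negate the first equation in Halpern's three-variable
counterexample, to get
\[
X_1=X_2\lor\neg X_3,\qquad X_2=X_1\land\neg X_3,\qquad
X_3=\neg X_1\land X_2 .
\]
This model has a closest-world semantics, given by the order $110$,
$100$, $000$, $001$, $101$, $111$, $011$, $010$. But none of its
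equations is constant, so some relay extension has none. The failure is
not due to a lack of solutions. Under any intervention, a binary relay
computes a constant, the identity, or negation. And if every face of a
binary model has a unique solution, this remains true when some of the
equations are negated; this is the reorientation lemma for unique sink
orientations (Szab\'o and Welzl 2001).

\section{Discussion}\label{sec:discussion}

A single recursive model is typically compatible with many closeness
orderings. The class of all finite recursive models, tied together by
P3--P5, is compatible with just one rule for choosing among them. Each of
these three postulates is needed for this conclusion.
\begin{itemize}
\item Without P3, we could intersect only the orders $<_L$ for which $L$
lists the variables by nondecreasing depth in the graph.
\item Without P5, we could fix a linear order on values, and extend $<_L$
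by preferring the smaller value when the first difference is lawful in
neither world. The proof of P1--P4 is unchanged.
\item Without P4, let $S(v)$ consist of the variables that are not lawful
in $v$ and their descendants. Take $v$ to be closer than $w$ if
$S(v)\subsetneq S(w)$, or if $S(v)=S(w)$ and $v\prec w$. Since $v\prec w$
implies $S(v)\subseteq S(w)$, this ordering extends $\prec$. Lifting
changes neither the violated equations nor the ancestor relation among
them, so P2 and P3 follow as before. With all equations constantly $0$
and the single edge $Z\to X$, it prefers violations at $Z$ and $X$ to
violations at $Z$ and $Y$, which $\prec$ does not.
\end{itemize}
It is also essential that refinements respect the graph. Otherwise two
models with constant equations, one with the edge $X\to Y$ and the other
with $Y\to X$, would refine each other, although
Theorem~\ref{thm:main}(b) forces opposite verdicts in them.

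The results can be read in two ways. Lewis (1979) arrived at his
preference for late divergence by fitting the standards of similarity to
our judgments. Theorem~\ref{thm:main}(b) derives a version of that
preference from premises that do not mention it. But late divergence is
also known to conflict with some judgments. Had a coat been stolen, it
need not have been taken by the last thief who had the chance (see
Bennett 2003). Suppose that neither thief actually takes it, and that the
first thief's action influences the second's. Then P1--P3 imply that, had
one of them taken it, the first would not have. Someone who rejects this
cannot solve the problem by looking for a better rule for ordering the
worlds of a causal model. They must give up one of P1--P3, or hold that
counterfactuals depend on information that the model does not contain.

Several questions remain. I have identified the two extreme semantics
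that satisfy P1--P5, but not what lies between them. I have not treated
nested counterfactuals or infinite ranges. Finally,
Theorem~\ref{thm:relay} singles out the adaptively recursive models, and
it would be good to know whether a uniqueness theorem holds for them too.

\appendix
\section{Proof of Lemma~\ref{lem:key}}

The proof is by induction on the number of variables. If there are none,
then $w$ is the only world, and we can take $T^*=T$ with the identity
embedding.

Otherwise, let $Z$ be the first variable in $L$. It has no parents, so
its equation is a constant $z_0$. Let $z=w_Z$. Let $T^-$ be the result of
deleting $Z$ and substituting $z$ for it in the other equations. Write
$v^-$ and $L^-$ for the result of deleting $Z$ from $v$ and $L$. Apply
the induction hypothesis to $T^-$, $w^-$, and $L^-$, and take two
disjoint replicas $N_0$ and $N_1$ of the resulting model. Let $J_0$ and
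$J_1$ be their families of embeddings, and let $J$ be the disjoint union
of $J_0$ and $J_1$. Define
\[
K=\begin{cases}\{z_0\}&\mbox{if $z=z_0$,}\\
\R(Z)-\{z_0\}&\mbox{if $z\ne z_0$.}\end{cases}
\]
For $h\in\R(Z)$, let $\tau_h$ be the permutation of $\R(Z)$ that
exchanges $h$ and $z$ (the identity, if $h=z$). It is its own inverse,
and it fixes $z_0$ if $h\in K$.

\paragraph{The model.} $T^*$ consists of $N_0$, $N_1$, and, for each
$j\in J$, two variables $Z_j$ and $H_j$ with range $\R(Z)$ and equations
$Z_j=z_0$ and $H_j=Z_j$. For $b\in\{0,1\}$ and $j\in J_b$, add
\begin{itemize}
\item the edge $Z_j\to H_j$;
\item edges from $Z_j$ and from $H_j$ to $jY$, for each child $Y$ of $Z$
in $T$;
\item edges from $H_j$ to every variable of the \emph{other} replica
$N_{1-b}$.
\end{itemize}
No edge leaves $N_0$ or $N_1$, so $T^*$ is recursive.

Fix an order on $J$. For a variable $P$ of $N_b$, let $J(P)$ consist of
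those $j\in J_b$ such that $P=jY$ for some child $Y$ of $Z$. If $Z_j=H_j$
for all $j\in J(P)$, then $P$ follows its equation in $N_b$. Otherwise,
take the first $j\in J(P)$ with $Z_j\ne H_j$, and write $P=jY$. Evaluate
$F_Y$, giving $Z$ the value $\tau_{H_j}(Z_j)$ and giving each other
parent $X$ of $Y$ the value that corresponds under $j_X$ to the current
value of $jX$. The equation for $P$ prescribes the image of the result
under $j_Y$. By E2, each such $jX$ is a parent of $P$, so this equation
respects the graph.

\paragraph{The embeddings.} The family $I$ has one member
$\iota=(j,\vec h,t)$ for each $b\in\{0,1\}$, each $j\in J_b$, each
$\vec h\in K^J$, and each world $t$ of $N_{1-b}$. It sends $Z$ to $Z_j$,
using the bijection $\tau_{h_j}$, and treats the other variables as $j$
does. In the world $\iota(v)$,
\begin{itemize}
\item $N_b$ is in the state $j(v^-)$, and $N_{1-b}$ is in the state $t$;
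\item $Z_j=\tau_{h_j}(v_Z)$ and $H_j=h_j$;
\item $Z_l=H_l=h_l$ for all $l\ne j$.
\end{itemize}
Note that $Z_j=H_j$ in $\iota(v)$ iff $v_Z=z$.

E1 holds for $Z$, because $\tau_{h_j}$ fixes $z_0$. Consider $Y\ne Z$. If
$v_Z=z$, or if $Y$ is not a child of $Z$, then at $\iota(v)$ the variable
$jY$ follows its equation in $N_b$. In either case $F_Y(v)$ is the value
prescribed by $T^-$ at $v^-$, so E1 for $\iota$ follows from E1 for $j$.
In the remaining case, the new clause applies with the index $j$, and
gives $Z$ the value $\tau_{h_j}(\tau_{h_j}(v_Z))=v_Z$, as required.

For E2, a path that starts in $N_b$ stays there, so it is covered by E2
for $j$. No edge enters $Z_j$. A path from $Z_j$ can enter $N_b$ only at
a variable $jY$ with $Y$ a child of $Z$, and there is an edge from $Z_j$
to each of these. So $\iota$ is an embedding.

\paragraph{The required property.} Let $\iota=(j,\vec h,t)$ with
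$j\in J_b$, and suppose that $v\ne w$ and $v\not<_L w$. There are three
cases.

\emph{Case 1: $v_Z=z$.} Then $v^-\ne w^-$ and $v^-\not<_{L^-}w^-$. By the
induction hypothesis, $k(w^-)\prec j(v^-)$ in $N_b$ for some $k\in J_b$.
Let $\kappa=(k,\vec h,t)$. The worlds $\kappa(w)$ and $\iota(v)$ agree
outside $N_b$. In both, $Z_l=H_l$ for all $l$, so the variables of $N_b$
follow their old equations. The ancestor relation within $N_b$ is also
unchanged. Hence $\kappa(w)\prec\iota(v)$.

\emph{Case 2: $v_Z\ne z$ and $z=z_0$.} Choose any $k\in J_{1-b}$, and let
$\kappa=(k,\vec h,j(v^-))$. The worlds $\kappa(w)$ and $\iota(v)$ differ
at $Z_j$, and otherwise only within $N_{1-b}$, all of whose variables are
descendants of $Z_j$. So $Z_j$ is their only first divergence. In
$\kappa(w)$ it has the value $h_j=z_0$, and is lawful. Hence
$\kappa(w)\prec\iota(v)$.

\emph{Case 3: $v_Z\ne z$ and $z\ne z_0$.} Since $v\not<_L w$, we have
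$v_Z\ne z_0$. So $y=\tau_{h_j}(v_Z)$ is in $K$ and differs from $h_j$.
Let $\vec h'$ be $\vec h$ with $h_j$ replaced by $y$. Choose any
$k\in J_{1-b}$, and let $\kappa=(k,\vec h',j(v^-))$. Both $\kappa(w)$ and
$\iota(v)$ give $Z_j$ the value $y$. They differ at $H_j$, and otherwise
only within $N_{1-b}$, all of whose variables are children of $H_j$. So
$H_j$ is their only first divergence. In $\kappa(w)$ it has the value
$y$, and is lawful. Hence $\kappa(w)\prec\iota(v)$, which completes the
induction.\eprf

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}
\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Andr\'eka, H., M. Ryan, and P.-Y. Schobbens (2002). Operators and
laws for combining preference relations. \emph{Journal of Logic and
Computation 12}, 13--53.
\item Bennett, J. (2003). \emph{A Philosophical Guide to Conditionals}.
Oxford University Press.
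\item Boutilier, C., R. I. Brafman, C. Domshlak, H. H. Hoos, and D. Poole
(2004). CP-nets: a tool for representing and reasoning with conditional
ceteris paribus preference statements. \emph{Journal of Artificial
Intelligence Research 21}, 135--191.
\item Briggs, R. (2012). Interventionist counterfactuals.
\emph{Philosophical Studies 160}, 139--166.
\item Burgess, J. P. (1981). Quick completeness proofs for some logics of
conditionals. \emph{Notre Dame Journal of Formal Logic 22}, 76--84.
\item Fang, J. and J. Zhang (2023). A characterization of Lewisian causal
models. In \emph{Logic, Rationality, and Interaction (LORI 2023)}.
\item Galles, D. and J. Pearl (1998). An axiomatic characterization of
causal counterfactuals. \emph{Foundations of Science 3}, 151--182.
\item Halpern, J. Y. (2013). From causal models to counterfactual
structures. \emph{Review of Symbolic Logic 6}, 305--322. arXiv:1106.2647.
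\item Halpern, J. Y. (2016). Appropriate causal models and the stability
of causation. \emph{Review of Symbolic Logic 9}, 76--102.
\item Halpern, J. Y. and R. Pass (2025). Causality without causal models.
arXiv:2511.21260.
\item Huber, F. (2013). Structural equations and beyond. \emph{Review of
Symbolic Logic 6}(4).
\item Kaufmann, S. (2013). Causal premise semantics. \emph{Cognitive
Science 37}, 1136--1170.
\item Kechris, A. S. and M. Soki\'c (2012). Dynamical properties of the
automorphism groups of the random poset and random distributive lattice.
\emph{Fundamenta Mathematicae 218}, 69--94.
\item Kraus, S., D. Lehmann, and M. Magidor (1990). Nonmonotonic
reasoning, preferential models and cumulative logics. \emph{Artificial
Intelligence 44}, 167--207.
\item Lewis, D. (1973). \emph{Counterfactuals}. Harvard University Press.
\item Lewis, D. (1979). Counterfactual dependence and time's arrow.
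\emph{No\^us 13}, 455--476.
\item Marti, J. and R. Pinosio (2014). Similarity orders from causal
equations. In \emph{Logics in Artificial Intelligence (JELIA 2014)},
500--513.
\item Mendler, M., T. R. Shiple, and G. Berry (2012). Constructive
Boolean circuits and the exactness of timed ternary simulation.
\emph{Formal Methods in System Design 40}, 283--329.
\item Paoli, M., W. T. Trotter, and J. W. Walker (1985). Graphs and
orders in Ramsey theory and in dimension theory. In I. Rival (Ed.),
\emph{Graphs and Order}. Reidel.
\item Pearl, J. (2000). \emph{Causality: Models, Reasoning, and
Inference}. Cambridge University Press.
\item Pearl, J. (2017). Physical and metaphysical counterfactuals:
evaluating disjunctive actions. \emph{Journal of Causal Inference 5}(2).
\item Rosella, G. and J. Sprenger (2024). Causal modeling semantics for
counterfactuals with disjunctive antecedents. \emph{Annals of Pure and
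Applied Logic 175}.
\item Shoham, Y. (1988). \emph{Reasoning about Change}. MIT Press.
\item Stalnaker, R. C. (1968). A theory of conditionals. In N. Rescher
(Ed.), \emph{Studies in Logical Theory}. Blackwell.
\item Szab\'o, T. and E. Welzl (2001). Unique sink orientations of cubes.
In \emph{Proc.\ 42nd IEEE Symposium on Foundations of Computer Science},
547--555.
\item Wilson, N. (2004). Extending CP-nets with stronger conditional
preference statements. In \emph{Proc.\ AAAI 2004}, 735--741.
\item Witsenhausen, H. S. (1971). On information structures, feedback and
causality. \emph{SIAM Journal on Control 9}, 149--160.
\item Zhang, J. (2013). A Lewisian logic of causal counterfactuals.
\emph{Minds and Machines 23}, 77--93.
\end{list}

\end{document}
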